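\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\range}{range}

\title{Backbone Motif Hierarchies Compute the Linear Response of Gaussian Chains and Compact Elastic Networks\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale protein networks pool stretches of backbone into motifs and join the motifs by a sparse graph, in the hope of capturing long-range dependencies cheaply. We prove that a hierarchy of this kind does so for the linear response of a quadratic energy. Let $A=P+M$, where the positive definite backbone $P$ is tree-structured or is a grounded graph Laplacian, and $M$ is a sum of squared linear forms, called contacts, each involving $O(1)$ of the $N$ residues. A randomized multilevel message-passing scheme solves $Ax=f$ to accuracy $\eps$ in $\Ot((n+\tau)\log(1/\eps))$ exact arithmetic operations, where $n$ is the input size and $\tau$ is the sum of the square roots of the eigenvalues of $P^{-1}M$. For an anchored Gaussian chain of unit stiffness with contacts of bounded strength, this is nearly linear time, regardless of the positions and signs of the contacts. For three-dimensional elastic networks with bounded density, bounded stiffness and a locally rigid backbone, the cost is $\Ot((n+ND)\log(1/\eps))$ on every fold of diameter $D$. It is nearly linear when the locally rigid part is compact, meaning that for every $k$ it is covered by $k$ graph balls of radius $O((N/k)^{1/3})$. The remaining contacts need no rigidity and may be hinges or single springs.
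\end{abstract}

\section{Introduction}
\label{sec:intro}

A force applied at one site of a protein can move residues far away. Such long-range dependencies are expensive for a graph neural network (GNN). On a cutoff graph of $N$ residues at bounded density, the two ends of the molecule do not interact before $\Omega(N^{1/3})$ layers, that is, $\Omega(N^{4/3})$ messages. Wang et al.~\cite{wang} propose to cut the backbone into contiguous motifs, pool each motif, and pass messages on a sparse graph of motifs. Their most accurate model also runs a state-space scan~\cite{mamba} along the motif sequence. They prove that their two-stage network, with injective layers, distinguishes generic structures. This leaves the motivating question open: \emph{can a sparse hierarchy of backbone motifs compute a long-range effect accurately at nearly linear cost?}

We study this question for the \emph{linear response}, the minimizer $x=A^{-1}f$ of a quadratic energy $\frac12x^\top Ax-\langle f,x\rangle$. In an elastic network~\cite{tirion,atilgan}, this is the deformation caused by a load, and the same inverse matrix determines the thermal fluctuations. For a Gaussian chain prior, of the kind used in generative models~\cite{chroma,eigenfold}, it is the posterior mean given noisy linear restraints.

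The difficulty lies in the contacts. Two helices may touch through one spring, which resists only one of their six relative motions. Matrices made of such terms are not graph Laplacians, and solving systems in general spring networks is as hard as solving general linear systems~\cite{kz}.

We show that a backbone can remove this difficulty. Take a chain with unit stiffness and $O(N)$ bounded contacts, and weaken all contacts by a factor $4^j$. They then compete with the backbone in only $\Ot(N/2^j)$ directions. Hence $\Ot(N/2^j)$ of them, suitably reweighted, can stand in for the rest, and the stretches of backbone between these can be pooled into motifs. Each new level halves the graph and changes the energy by a factor of at most four. Two visits to the new level are just enough to correct a factor of four, so all levels have about the same total cost.

\subsection{Our Contributions}

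\begin{itemize}[leftmargin=*]
\item We construct a sparse motif hierarchy and a linear message-passing scheme for any tree-structured or Laplacian backbone $P$ and any sum $M$ of squared linear forms with bounded supports. The cost is nearly linear in the input size plus $\tau=\tr\,(P^{-1/2}MP^{-1/2})^{1/2}$ (Theorem~\ref{thm:main}). The usual bound for preconditioning multiplies the input size by the square root of the largest eigenvalue of $P^{-1}A$. Ours charges each eigenvalue only its own square root.

\item For an anchored Gaussian chain of constant stiffness, or any anchored connected graph penalty with weights bounded below, we obtain nearly linear time for all such contacts of bounded strength (Theorem~\ref{thm:chain}). No sign pattern, geometry or separator is assumed.

\item For elastic networks with bounded density, bounded stiffness and a locally rigid backbone, we obtain cost $\Ot(ND)$ beyond the input size on every fold of diameter $D$, and nearly linear time on compact folds (Theorem~\ref{thm:enm}). We do not reach nearly linear time on every fold. Proposition~\ref{prop:barrier} shows that doing so for our whole class of networks would beat the conjugate gradient bound for a broad class of bar frameworks.
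\end{itemize}

All our algorithms are randomized, and costs count exact arithmetic operations. Table~\ref{tab:bounds} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Model, with $O(N)$ contacts & Earlier methods & This paper\\
\midrule
Anchored unit chain, bounded contacts & $\Ot(N^{3/2})$ & $\Ot(N)$\\
Elastic network, diameter $O(N^{1/3})$ & $O(N^{1.59})$, for short springs & $\Ot(N^{4/3})$\\
Elastic network, compact & $O(N^{1.59})$, for short springs & $\Ot(N)$\\
\bottomrule
\end{tabular}
\caption{Operations for inverse-polynomial accuracy. The elastic networks satisfy Assumption~\ref{ass:enm}. The middle column gives the best bounds we know from earlier work, which come from preconditioned conjugate gradients and from nested dissection with fast matrix multiplication.}
\label{tab:bounds}
\end{table}

\subsection{Related Works}

\noindent\textbf{Multiscale Protein Mechanics.}
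The rigid-block method~\cite{tama} groups consecutive residues and solves a smaller, approximate problem. Recent software handles very large elastic networks by reordering and parallelism~\cite{lam}. Neither gives a nearly linear worst-case bound at arbitrary accuracy. Our architecture takes its ingredients from~\cite{wang}, with two changes: it has logarithmically many levels, and its motifs are determined by the contacts rather than by secondary structure labels.

\medskip\noindent\textbf{Structured Linear Systems.}
Nearly linear solvers exist for graph Laplacians~\cite{st,ks} and connection Laplacians~\cite{klpss}. For well-shaped, stiffly connected planar trusses, Daitch and Spielman~\cite{ds} obtain $\Ot(N^{5/4})$. In three dimensions, short springs and bounded density give separators of size $O(N^{2/3})$~\cite{mttv}, so nested dissection~\cite{lrt} costs $O(N^2)$, or $O(N^{1.59})$ with fast matrix multiplication. Kyng et al.~\cite{kpsz} improve this for unions of few convex tetrahedral meshes. In~\cite{ds,kpsz} every spring belongs to a rigid simplex, whereas we require rigidity only along a spanning subgraph.

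For a unit chain with $O(N)$ bounded contacts, the $k$th eigenvalue of $P^{-1}M$ is $O((N/k)^2)$. Conjugate gradients preconditioned by $P$ therefore take $\Ot(\sqrt N)$ iterations~\cite{al}, which gives the first entry of Table~\ref{tab:bounds}. Accelerated sampling methods for regression~\cite{ls,agarwal} depend on the smallest eigenvalue of $A$, which can be of order $N^{-2}$ here.

\medskip\noindent\textbf{Recursive Preconditioning.}
Stiffening a tree, sampling the other edges, eliminating and recursing is the scheme of Koutis, Miller and Peng for Laplacians~\cite{kmp}. They sample by stretch, which compares each edge with the tree separately, and Cohen et al.~\cite{ckm} use sums of fractional powers of stretches. We use ridge leverage scores~\cite{cmm}, computed from coarse to fine as in~\cite{lmp,klmms}. The closest precedent for a bound involving the whole spectrum is the recursive solver of Derezi\'nski and Sidford~\cite{dersid}, which is designed for dense inputs and takes at least quadratic time. Our correction step is the polynomial cycle of Axelsson and Vassilevski~\cite{av}, run at its critical degree. The contributions here are the sparse bound in terms of $\tau$ and the estimates showing that backbones make $\tau$ small.

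\subsection{Organization}

Section~\ref{sec:background} fixes the model and the standard tools. Section~\ref{sec:framework} builds the hierarchy, and Section~\ref{sec:model} gives the architecture and the main theorem. Section~\ref{sec:applications} treats the two protein models. The appendices contain the proofs.

\section{Background}
\label{sec:background}

\textbf{Backbones and Contacts.}
Let $V$ be a set of $N\ge2$ nodes, each with a state $x_v\in\R^d$. A \emph{backbone} is a positive definite matrix $P$ on these states, of one of two types.
\begin{itemize}[leftmargin=*]
\item \emph{Tree type:} $x^\top Px$ is given as a sum of positive semidefinite forms, one for each node and each edge of a tree on $V$, each depending only on the states at that node or edge.
\item \emph{Graph type:} $d=1$, and $P$ is a weighted graph Laplacian plus a nonnegative diagonal matrix.
\end{itemize}
The \emph{size} of a backbone is its number of nodes plus its number of nonzero entries. A \emph{contact} is a vector $a_c\in\R^{dN}$ supported on at most $s$ nodes. Given $m$ contacts, put
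\[
M=\sum_{c=1}^m a_ca_c^\top,\qquad A=P+M,\qquad \tau=\sum_{k=1}^{dN}\sqrt{\mu_k},
\]
where $\mu_1\ge\mu_2\ge\dots\ge0$ are the eigenvalues of $P^{-1}M$. Every positive semidefinite form on at most $s$ nodes is a sum of at most $ds$ contact terms. The input size $n$ is $m$ plus the size of $P$.

We treat $d$ and $s$ as constants. Real arithmetic, square roots, comparisons and random draws have unit cost. The notation $\Ot$ hides powers of $\log(n+\tau)$, and \emph{with high probability} means with probability $1-O(1/n)$.

\medskip\noindent\textbf{Linear Response.}
For $Q\succeq0$ write $\|x\|_Q^2=x^\top Qx$, and let $Q^+$ be the pseudoinverse. To \emph{solve $Qx=f$ to accuracy $\eps\in(0,1/2]$}, where $f\in\range Q$, is to find $x$ with $\|x-Q^+f\|_Q\le\eps\|Q^+f\|_Q$. Suppose a symmetric operator $B$ satisfies
\begin{equation}\label{eq:quality}
\kappa^{-1}f^\top Q^+f\le f^\top Bf\le f^\top Q^+f\qquad\text{for all }f\in\range Q .
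\end{equation}
We then call $B$ a \emph{$\kappa$-inverse} of $Q$. On $\range Q$, the matrix $Q^{1/2}BQ^{1/2}$ has spectrum in $[1/\kappa,1]$. Hence the residual update
\begin{equation}\label{eq:richardson}
x\leftarrow x+B(f-Qx)
\end{equation}
multiplies the error by at most $1-1/\kappa$, and $O(\kappa\log(1/\eps))$ updates from $x=0$ reach accuracy $\eps$.

\medskip\noindent\textbf{Schur Complements.}
We write $Q\approx_\eta Q'$ if $e^{-\eta}Q'\preceq Q\preceq e^\eta Q'$. For $U\subseteq V$, the Schur complement $\Sc(Q,U)$ is the form obtained by minimizing $x^\top Qx$ over the states outside $U$. It is monotone and homogeneous in $Q$, so it preserves $\approx_\eta$. It can be taken in stages. If $Q'$ involves only nodes of $U$, then $\Sc(Q+Q',U)=\Sc(Q,U)+Q'$.

\medskip\noindent\textbf{Sampling and Sketching.}
We use leverage score sampling~\cite{ss} in the following form, which follows from the matrix Bernstein inequality~\cite{tropp}.

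\begin{theorem}[\cite{ss,tropp}]\label{thm:sampling}
Let $Q=P+\sum_cy_cy_c^\top\succ0$ have order $dN$, with $P\succeq0$, and let $\eta,\delta\in(0,1/2]$. Keep each term $y_cy_c^\top$ independently with probability
$p_c\ge\min\{1,\,C\eta^{-2}\log(dN/\delta)\,y_c^\top Q^{-1}y_c\}$,
where $C$ is an absolute constant, and divide each kept term by $p_c$. With probability at least $1-\delta$, the sum of $P$ and the kept terms is $\approx_\eta Q$.
\end{theorem}

We also use the Johnson--Lindenstrauss lemma~\cite{achlioptas}: a scaled random sign matrix with $O(\log(m/\delta))$ rows preserves the squared norms of $m$ given vectors within a factor of two, with probability at least $1-\delta$.

\section{Hierarchical Graph Representations for Quadratic Energies}
\label{sec:framework}

Each level of the hierarchy consists of a coarsened backbone and a sparse set of contacts. We describe the two in turn and then assemble them.

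\subsection{Sparse Contacts at Every Scale}

For $j\ge0$ let $A_j=P+4^{-j}M$. Then $A_0=A$ and
\begin{equation}\label{eq:four}
A_{j+1}\preceq A_j\preceq4A_{j+1}.
\end{equation}
The leverage score of contact $c$ at level $j$ is $\ell_{j,c}=4^{-j}a_c^\top A_j^{-1}a_c$. Since $\mu+4^j\ge2^{j+1}\sqrt\mu$,
\begin{equation}\label{eq:scores}
\sum_c\ell_{j,c}=\tr\big(4^{-j}MA_j^{-1}\big)=\sum_k\frac{\mu_k}{\mu_k+4^j}\le\frac{\tau}{2^{j+1}} .
\end{equation}
The bound on the number of contacts needed therefore halves from one level to the next. The following proposition finds these contacts without knowing $\tau$ or the scores in advance.

\begin{proposition}\label{prop:sparsity}
With high probability, $\Ot(n+\tau)$ operations produce an integer $J\ge1$ and matrices $M_0=M,M_1,\dots,M_J=0$ with the following properties, where $\eta=1/(10J)$.
\begin{enumerate}[label=(\roman*)]
\item $J=O(\log(2+\tau))$ and $2^J=\Ot(1+\tau)$.
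\item $P+M_j\approx_\eta A_j$ for $0\le j\le J$.
\item $M_j$ is a nonnegative combination of $m_j$ of the terms $a_ca_c^\top$, with $m_j=\Ot(1+\tau/2^j)$ for $j\ge1$.
\end{enumerate}
\end{proposition}

\subsection{Segmentation and Pooling of the Backbone}

Suppose the backbone is a chain and the remaining contacts touch only a set $U$ of residues. The other residues form contiguous runs, which we call \emph{motifs}. A motif affects the rest of the molecule only through the residues at its two ends, so it can be replaced by one backbone edge. The next lemma states this for both types of backbone.

\begin{lemma}[Pooling]\label{lem:pool}
Let $P$ be a backbone of size $n_P$ on $V$, let $\emptyset\ne U\subseteq V$, and let $\eta,\delta\in(0,1/2]$. Put $\Lambda=\eta^{-1}\log(n_P/\delta)$. With probability at least $1-\delta$, one can compute the following in $n_P\Lambda^{O(1)}$ operations:
\begin{itemize}
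\item a partition $V=F\cup V'$ with $U\subseteq V'$ and $|V'|\le2|U|$;
\item a backbone $P'$ on $V'$ of size at most $|U|\Lambda^{O(1)}$;
\item linear operators $Y$ and $Z\succ0$, where $Y$, $Y^\top$ and $Z$ cost $n_P\Lambda^{O(1)}$ operations to apply, such that
\begin{equation}\label{eq:pool}
x^\top Px\ \approx_\eta\ (x_F-Yx_{V'})^\top Z^{-1}(x_F-Yx_{V'})+x_{V'}^\top P'x_{V'} .
\end{equation}
\end{itemize}
\end{lemma}

Minimizing over $x_F$ shows that $P'\approx_\eta\Sc(P,V')$. Let $E$ be the \emph{unpooling} map, which extends $x_{V'}$ by $x_F=Yx_{V'}$. If $P'$ is replaced by any $S\succ0$, the matrix of the right side of~\eqref{eq:pool} has inverse
\begin{equation}\label{eq:inverse}
(Z\oplus0)+ES^{-1}E^\top .
\end{equation}

\subsection{Construction of the Hierarchy}
\label{sec:construction}

Fix a node $o$. Let $U_j$ consist of $o$ and all nodes touched by the contacts of $M_j,\dots,M_J$. The \emph{hierarchy started at level $i$}, for $0\le i<J$, has $V_i=V$ and $P_i=P$. For $j=i,\dots,J-1$, apply Lemma~\ref{lem:pool} to $P_j$ and $U_{j+1}$ with accuracy $\eta/J$. This gives $V_{j+1}$, $P_{j+1}$ and operators $Z_j,E_j$. The step is well defined because $U_{j+1}\subseteq U_j\subseteq V_j$. The energy at level $j$ is
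\[
H_j=P_j+M_j,\qquad\text{on the states of }V_j .
\]
The final solver starts at $i=0$. Larger values of $i$ are used while the contacts are being selected.

\section{A Multi-Stage Architecture for Long-Range Response}
\label{sec:model}

We define linear operators $B_j$ that map loads on $V_j$ to approximate responses. At the top, $|V_J|\le2$, and we set $B_J=H_J^{-1}$. The scalar coefficients are
\[
\kappa_J=1,\qquad\kappa_j=e^{10\eta}\kappa_{j+1}+1,\qquad\alpha_j=\frac1{4e^{10\eta}\kappa_{j+1}} .
\]

\noindent\textbf{Message Passing within Motifs.}
The first step pools the load, calls the next level, unpools the answer, and adds the internal response of the motifs:
\begin{equation}\label{eq:intra}
G_j=\frac1{4e^{5\eta}}\Big((Z_j\oplus0)+E_jB_{j+1}E_j^\top\Big).
\end{equation}
On a chain, $Z_j$, $E_j$ and $E_j^\top$ are forward and backward linear recurrences along each motif, that is, state-space scans.

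\medskip\noindent\textbf{Message Passing across Motifs.}
Multiplication by $H_j$ is one round of messages along the coarse backbone and the retained contacts. The second step uses one such round between two calls of the first:
\begin{equation}\label{eq:inter}
g=G_jf,\qquad B_jf=\frac4{(1+\alpha_j)^2}\Big((1+\alpha_j)g-G_jH_jg\Big).
\end{equation}

\noindent\textbf{Accuracy and Cost.}
A constant-factor loss at each level, in either accuracy or cost, would compound to a power of $\tau$. With the coefficients above, the loss in accuracy is essentially additive.

\begin{lemma}\label{lem:cycle}
Let $J=O(\log(2+\tau))$, $\eta=1/(10J)$ and $0\le i<J$. Suppose that, for $i\le j\le J$, the matrix $M_j$ is a nonnegative combination of $m_j$ contact terms with $P+M_j\approx_\eta A_j$, and that $M_J=0$. If all poolings in the hierarchy started at level $i$ succeed, then $B_i$ is a $3(J+1)$-inverse of $P+M_i$. The cost of building $B_i$, and of applying it once, is
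\[
\Ot\Big(n+\sum_{j=i+1}^J2^j(1+m_j)\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $P$ be a backbone of either type, and let $M$ be a sum of contact terms, each on $O(1)$ nodes. With high probability, $\Ot(n+\tau)$ operations construct an $O(\log(2+\tau))$-inverse of $A=P+M$ that costs $\Ot(n+\tau)$ operations to apply. Consequently, every system $Ax=f$ can then be solved to accuracy $\eps$ in
\[
\Ot\big((n+\tau)\log(1/\eps)\big)
\]
operations.
\end{theorem}

\begin{remark}
It matters that $\tau$ measures the contacts jointly. The triangle inequality for the nuclear norm gives $\tau\le\sum_c(a_c^\top P^{-1}a_c)^{1/2}$, where the right side compares each contact with the backbone separately. The gap can be polynomial. On an anchored unit chain with the $N/2$ contacts $x_v-x_{v+N/2}$, the right side is $\Theta(N^{3/2})$, while Theorem~\ref{thm:chain} gives $\tau=O(N\log N)$.
\end{remark}

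\section{Applications to Protein Models}
\label{sec:applications}

We now bound $\tau$ in two models. In both, we show that after a few residues are clamped, the backbone alone controls the energy of all contacts.

\subsection{Gaussian Chains with Arbitrary Contacts}

For a rooted tree on $V$, let $\pi(v)$ be the parent of $v$. The root has a fictitious parent whose state is $0$. This is the \emph{anchor}.

\begin{theorem}\label{thm:chain}
Suppose that, for some rooted tree on $V$ and some weights $\lambda_v>0$, the backbone satisfies
\[
x^\top Px\ge\sum_v\lambda_v|x_v-x_{\pi(v)}|^2 .
\]
Put $\mathcal R=\sum_v1/\lambda_v$. Then $\tau=O(\sqrt{\mathcal R\tr M}\,\log N)$. In particular, if all $\lambda_v\ge\lambda$ and all $|a_c|\le1$, then with high probability $Ax=f$ can be solved to accuracy $\eps$ in
\[
\Ot\Big(\big(n+\sqrt{Nm/\lambda}\,\big)\log(1/\eps)\Big)
\]
operations. For constant $\lambda$ this is $\Ot(n\log(1/\eps))$.
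\end{theorem}

A path gives the Gaussian chain with restraints between arbitrary residues. If the energy is translation invariant and the loads sum to zero, the anchor merely fixes the translation. A spanning tree of a connected graph gives sparse least squares with a Laplacian smoothness penalty. For comparison, the ridge penalty $P=\lambda I$ has $\tau\le\sqrt{dN\tr M/\lambda}$. An anchored connected graph penalty of weight $\lambda$ thus obeys the same bound up to a logarithm, although its smallest eigenvalue can be of order $\lambda/N^2$.

\subsection{Elastic Networks}

Let the residues have positions $q_v\in\R^3$ with diameter $D$. Suppose $m$ pairs are joined by springs with constants $k_{vw}>0$. The stiffness matrix $Q$ of the anisotropic network model~\cite{tirion,atilgan} acts on displacements $u_v\in\R^3$ by
\[
u^\top Qu=\sum_{vw}k_{vw}\Big\langle\frac{q_v-q_w}{|q_v-q_w|},\,u_v-u_w\Big\rangle^2 .
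\]
The inner product is the \emph{elongation} of the spring. Rotations cost no energy and a long stretch of backbone bends easily, so Theorem~\ref{thm:chain} does not apply.

\begin{assumption}\label{ass:enm}
The following hold for a constant $b\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Residues are at least $1/b$ apart, and the spring constants at each residue sum to at most $b$.
\item Each residue $v$ comes with a set $\Delta_v\ni v$ of four residues that span a tetrahedron of diameter at most $b$ and volume at least $1/b$.
\item Call $v,w$ \emph{braced} if $|q_v-q_w|\le b$ and any two residues of $\Delta_v\cup\Delta_w$ are joined by a spring with constant at least $1/b$. The graph $\Gamma$ of braced pairs is connected.
\end{enumerate}
\end{assumption}

For example, take a chain with excluded volume whose windows of four consecutive residues are uniformly non-coplanar, and place unit springs within a fixed cutoff. If the cutoff is at least four bond lengths, consecutive residues are braced and the assumption holds for every fold.

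Let $\theta\ge1$ be the smallest number such that, for every $1\le k\le N$, the graph $\Gamma$ is covered by $k$ balls of hop radius at most $\theta(N/k)^{1/3}$. We call the network \emph{compact} if $\theta=O(1)$. By a packing argument, this holds whenever all balls of radius $\rho$ in $\Gamma$ contain $\Omega(\min\{\rho^3,N\})$ residues. Compactness allows deep clefts and interpenetrating domains, with arbitrary single springs across them.

\begin{theorem}\label{thm:enm}
Under Assumption~\ref{ass:enm}, with high probability, $Qu=f$ can be solved to accuracy $\eps$ for every $f\in\range Q$ in
\[
\Ot\Big(\big(m+N\min\{D,\theta^{3/2}\}\big)\log(1/\eps)\Big)
\]
operations, including preprocessing. The constants depend only on $b$. For compact networks the cost is $\Ot(m\log(1/\eps))$.
\end{theorem}

The proof gives each residue an infinitesimal frame, and takes as backbone a tree in $\Gamma$ that penalizes relative frame motion. This is the linearization of the relative-frame features of~\cite{wang}. The exponent $1/3$ in the definition of compactness is exactly what the argument needs. In a compact fold, a branch of length $\rho$ has bending compliance $O(\rho^3)$ and carries about $\rho^3$ residues. Each of the $N/\rho^3$ branches at this scale contributes $O(\rho^3)$ to $\tau$, so each scale contributes $O(N)$.

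\begin{remark}
Iterating~\eqref{eq:richardson} and projecting out rigid motions gives a symmetric operator $B\approx_\eps Q^+$. Write $Q=X^\top X$, with one row of $X$ per spring. For a standard Gaussian vector $g$, the displacement $BX^\top g$ has covariance $BQB\approx_{2\eps}Q^+$. One solve thus samples the thermal fluctuations approximately, and $O(\eps^{-2}\log N)$ solves estimate the mean-square fluctuations of all residues within a factor $1\pm O(\eps)$.
\end{remark}

\subsection{The Role of Compactness}

A network with $m=O(N)$ and $D=O(N^{1/3})$ need not be compact, and Theorem~\ref{thm:enm} then gives only $\Ot(N^{4/3})$. The next reduction indicates why. A \emph{plane framework} is a network of unit springs in $\R^2$. The springs may be long and may cross.

\begin{proposition}\label{prop:barrier}
Consider a plane framework of bounded degree with $k$ joints, at least $1$ apart, in a square of side $O(\sqrt k)$. Suppose the nonzero eigenvalues of its stiffness matrix $Q_0$ are at least $k^{-2}$. There is a network satisfying Assumption~\ref{ass:enm}, with $N=\Theta(k^{3/2})$, $m=O(N)$ and $D=O(N^{1/3})$, such that solving a system in $Q_0$ to accuracy $\eps$ reduces to $O(\log(1/\eps))$ constant-accuracy solves in the network. The reduction uses $\Ot(N)$ further operations per solve.
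\end{proposition}

Conjugate gradients take $\Ot(k^2)$ operations on these frameworks, and we know of no subquadratic method. Replacing our exponent $4/3$ by $4/3-\delta$, with $0<\delta\le1/3$, would give $\Ot(k^{2-3\delta/2})$. This is conditional evidence and not an unconditional lower bound.

\section{Concluding Remarks}

Backbone motifs, sparse graphs between them, and scans along the sequence are enough to compute the linear response at a cost nearly linear in $n+\tau$. Under the stated boundedness assumptions, this is nearly linear in the input for Gaussian chains and for compact elastic networks, without any rigidity of the individual contacts.

The results have limits. They concern quadratic energies and exact arithmetic, and the logarithmic factors are large. The coefficients of the network are computed from the energy, and we make no claim about learning them. The bound is on total work: the top level is visited $2^J$ times, so the network is not shallow. Finally, the network in Proposition~\ref{prop:barrier} is branched and has long springs. Whether nearly linear time is possible for every single chain with a fixed cutoff remains open.

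\appendix
\begin{center}\textbf{\Large Appendices}\end{center}

\section{Missing Proofs for the Hierarchy}

We prove the pooling lemma first and then Lemma~\ref{lem:cycle}. Both are used in the proof of Proposition~\ref{prop:sparsity}.

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
\emph{Tree type.} Repeatedly eliminate a node $v\notin U$ of degree at most two. The terms involving $x_v$ add up to a positive semidefinite form on $v$ and its neighbors. Its diagonal block at $v$ is positive definite, because it is a diagonal block of the current positive definite matrix. Completing the square splits this form into two parts. One is a positive definite form in $x_v$ minus a linear function of the neighboring states. The other is a positive semidefinite form on the neighbors, which becomes an edge or node term of a smaller tree.

When the process stops, every node outside $U$ has degree at least three, so at most $2|U|$ nodes remain. Each step costs $O(1)$ operations. The completed squares form a partial block Cholesky factorization with $O(|V|)$ blocks. Thus~\eqref{eq:pool} holds with equality, and $Y$, $Y^\top$ and $Z$ are applied by substitution in $O(|V|)$ operations.

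\emph{Graph type.} Take $V'=U$. Add a ground node $g$ with state $0$, joined to the other nodes with the weights of the diagonal part of $P$. The resulting graph has at most $n_P$ edges, and it is connected because $P\succ0$. Put $S=\Sc(P,U)$ and $\vartheta=\eta/(32n_P)$. We use two published results, each with failure probability $\delta/2$.
\begin{itemize}[leftmargin=*]
\item By~\cite[Theorem~2.2]{dkprs}, applied to $U\cup\{g\}$, one can compute a grounded Laplacian $P'\approx_{\eta/4}S$ with $O(|U|\eta^{-2}\log(n_P/\delta))$ nonzero entries in $n_P\Lambda^{O(1)}$ operations.
\item By~\cite{st,ks}, one can build a symmetric linear operator $Z\approx_\vartheta P_{FF}^{-1}$. Building it and applying it cost $n_P\log^{O(1)}(n_P/\delta)\log(1/\vartheta)$ operations.
\end{itemize}
With $Y_*=-P_{FF}^{-1}P_{FU}$ and $y=x_U$, we have the identity
\begin{equation}\label{eq:exact}
\|x\|_P^2=\|x_F-Y_*y\|_{P_{FF}}^2+\|y\|_S^2 .
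\end{equation}
It remains to approximate $Y_*$.

Contract $U\cup\{g\}$ to one node and take a maximum-weight spanning tree. After undoing the contraction, this is a forest in which each node $v$ is joined to a unique root $r(v)\in U\cup\{g\}$. Define $(Y_0y)_v=y_{r(v)}$. Consider an edge $vw$ of weight $\beta$ with $r(v)\ne r(w)$. By the cycle property of maximum spanning trees, this edge and the two forest paths form a path from $r(v)$ to $r(w)$ whose weights are all at least $\beta$. Cauchy--Schwarz along this path, applied to the minimizing extension of $y$, gives $\beta(y_{r(v)}-y_{r(w)})^2\le n_P\|y\|_S^2$. Summing over the edges and using~\eqref{eq:exact},
\[
\|(Y_0-Y_*)y\|_{P_{FF}}\le n_P\|y\|_S .
\]
Now put $Y=Y_0-Z(P_{FF}Y_0+P_{FU})$. Then $Y-Y_*=(I-ZP_{FF})(Y_0-Y_*)$, so
\[
\|(Y-Y_*)y\|_{P_{FF}}\le2\vartheta n_P\|y\|_S\le\tfrac{\eta}{16}\|x\|_P .
\]
By the triangle inequality, replacing $Y_*$ by $Y$ in~\eqref{eq:exact} changes the form by a factor within $e^{\pm\eta/4}$. Replacing $P_{FF}$ by $Z^{-1}$ and $S$ by $P'$ changes it by another such factor. This proves~\eqref{eq:pool}.
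\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
There are at most $J$ poolings, each of accuracy $\eta/J$, so $P_j\approx_\eta\Sc(P,V_j)$. Both $M_j$ and $M_{j+1}$ involve only nodes of $V_j$. Hence
\[
H_j\approx_{2\eta}\Sc(A_j,V_j),\qquad P_j+M_{j+1}\approx_{2\eta}\Sc(A_{j+1},V_j).
\]
Let $K_j$ be the right side of~\eqref{eq:pool} for the pooling of $P_j$, with $M_{j+1}$ added. Then $K_j\approx_\eta P_j+M_{j+1}$, and~\eqref{eq:four} gives
\begin{equation}\label{eq:twolevel}
e^{-5\eta}K_j\preceq H_j\preceq4e^{5\eta}K_j .
\end{equation}
Since $M_{j+1}$ involves only $V_{j+1}$, formula~\eqref{eq:inverse} gives
$K_j^{-1}=(Z_j\oplus0)+E_jH_{j+1}^{-1}E_j^\top$.

We show by downward induction that $B_j$ is a $\kappa_j$-inverse of $H_j$. This is clear for $j=J$. If it holds for $j+1$, the bracket in~\eqref{eq:intra} lies between $K_j^{-1}/\kappa_{j+1}$ and $K_j^{-1}$. By~\eqref{eq:twolevel},
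\[
\alpha_jH_j^{-1}\preceq G_j\preceq H_j^{-1}.
\]
By~\eqref{eq:inter}, $B_j$ is symmetric and
\[
H_j^{1/2}B_jH_j^{1/2}=\varphi\big(H_j^{1/2}G_jH_j^{1/2}\big),\qquad
\varphi(z)=\frac{4z(1+\alpha_j-z)}{(1+\alpha_j)^2}.
\]
On $[\alpha_j,1]$, the concave function $\varphi$ has maximum $1$ and minimum $4\alpha_j/(1+\alpha_j)^2$. The reciprocal of this minimum is
\[
\frac1{4\alpha_j}+\frac12+\frac{\alpha_j}4\le e^{10\eta}\kappa_{j+1}+1=\kappa_j .
\]
This completes the induction. Since $10\eta=1/J$, we have $\kappa_i\le\sum_{l=0}^Je^{l/J}\le3(J+1)$. Also $H_i=P+M_i$.

One call at level $i$ costs $\Ot(n)$, apart from its recursive calls. For $j>i$, the corresponding cost is $\Ot(1+\sum_{l\ge j}m_l)$ by Lemma~\ref{lem:pool}. The same bounds hold for building these levels. Level $j$ is called $2^{j-i}\le2^j$ times, and
\[
\sum_{j>i}2^j\sum_{l\ge j}m_l\le2\sum_{l>i}2^lm_l .
\]
This gives the stated cost.
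\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparsity}]
\emph{Estimating scores.} Let $H$ be $P$ plus a nonnegative combination of contact terms, and let $B$ be a $\kappa$-inverse of $H$. Factoring each local term gives $H=X^\top X$, where $X$ has $O(n)$ nonzero entries. The spectrum of $H^{1/2}BH^{1/2}$ lies in $[1/\kappa,1]$, so $\kappa^{-2}H^{-1}\preceq BHB\preceq H^{-1}$. Let $\Pi$ be a Johnson--Lindenstrauss matrix for the vectors $XBa_c$. Then the numbers $r_c=2\kappa^2|\Pi XBa_c|^2$ satisfy
\begin{equation}\label{eq:estimate}
a_c^\top H^{-1}a_c\le r_c\le4\kappa^2\,a_c^\top H^{-1}a_c .
\end{equation}
We compute the rows of $\Pi XB$ by logarithmically many applications of $X^\top$ and $B$. Each $r_c$ then costs $\Ot(1)$, because $a_c$ has $O(1)$ nonzero entries.

\emph{The top level.} Pool $P$ onto $U=\{o\}$ with accuracy $1/2$. Formula~\eqref{eq:inverse} with $S=P'$, multiplied by $e^{-1/2}$, is a $3$-inverse of $P$. Apply~\eqref{eq:estimate} with $H=P$, and put $t=\sum_cr_c$. Then
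\[
\mu_1\le\tr(P^{-1}M)\le t\le36\tr(P^{-1}M)\le36\tau^2 .
\]
Let $J$ be the least positive integer with $4^J\ge10Jt$. Either $J=1$ or $4^{J-1}<360J\tau^2$, which proves (i). Moreover $4^{-J}M\preceq\eta P$, so $M_J=0$ satisfies (ii) and (iii).

\emph{The other levels.} Let $1\le j<J$, and suppose $M_{j+1},\dots,M_J$ satisfy (ii) and (iii). Lemma~\ref{lem:cycle}, with $i=j+1$, gives a $\kappa$-inverse of $H=P+M_{j+1}$ with $\kappa=3(J+1)$. By (i) and (iii), its cost is $\Ot(n+\tau)$. By~\eqref{eq:four} and (ii), we have $\frac12H\preceq A_j\preceq8H$. Hence~\eqref{eq:estimate} gives
\[
\ell_{j,c}\le2\cdot4^{-j}r_c\le64\kappa^2\ell_{j,c}.
\]
Apply Theorem~\ref{thm:sampling} to $A_j$, with $y_c=2^{-j}a_c$, using $2\cdot4^{-j}r_c$ in place of the scores. Let $M_j$ be the sum of the kept, reweighted terms. Then (ii) holds. By~\eqref{eq:scores}, $\sum_cp_c=\Ot(\tau/2^j)$. A Chernoff bound gives $m_j\le2\sum_cp_c+O(\log(1/\delta))$ with probability at least $1-\delta$, which is (iii). Finally, set $M_0=M$.

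Each random step uses fresh randomness. Give the two steps that determine $J$ failure probability $1/n$ each. Give each of the $O(J^2)$ later steps failure probability $\delta=1/(nJ^2)$. Then all steps succeed with high probability, and the total cost is $\Ot(n+\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:sparsity}, and then Lemma~\ref{lem:cycle} with $i=0$, giving each pooling failure probability $1/(nJ)$. The operator $B_0$ is a $3(J+1)$-inverse of $A$. Its cost is
\[
\Ot\Big(n+\sum_{j=1}^J2^j(1+\tau/2^j)\Big)=\Ot(n+2^J+J\tau)=\Ot(n+\tau).
\]
The last assertion follows from~\eqref{eq:richardson}.
\end{proof}

\section{Missing Proofs for the Protein Models}

We use two elementary facts.

\emph{Clamping.} Suppose $x^\top Mx\le\beta\,x^\top Px$ for all $x$ that vanish on a given set of at most $k$ nodes. Then $\mu_l\le\beta$ for all $l>dk$, by the Courant--Fischer theorem.

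\emph{Cutting.} In a rooted tree with nonnegative node weights of total $W$, and for any $t>0$, one can delete at most $W/t$ nodes so that every remaining component has weight at most $t$. To see this, repeatedly choose a deepest node whose current subtree has weight greater than $t$, delete it, and set aside the subtrees of its children. Each step removes weight greater than $t$ from the tree.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
We may assume $M\ne0$. Let $a_{c,v}\in\R^d$ be the block of $a_c$ at $v$, and put $w_v=s\sum_c|a_{c,v}|^2$. By Cauchy--Schwarz,
\[
x^\top Mx\le\sum_vw_v|x_v|^2,\qquad W:=\sum_vw_v=s\tr M .
\]
Fix $k\ge1$. Cut the tree once for the weights $w_v$ and once for the weights $1/\lambda_v$. This deletes at most $2k$ nodes, and each remaining component $K$ has $\sum_{v\in K}w_v\le W/k$ and $\sum_{v\in K}1/\lambda_v\le\mathcal R/k$.

Let $x$ vanish on the deleted nodes. The parent of the top node of $K$ is deleted or is the anchor, so its state is zero. For $v\in K$, telescoping up the tree and applying Cauchy--Schwarz give
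\[
|x_v|^2\le\frac{\mathcal R}k\sum_{z\in K}\lambda_z|x_z-x_{\pi(z)}|^2 .
\]
Multiply by $w_v$ and sum over all $v$. This gives $x^\top Mx\le(\mathcal RW/k^2)\,x^\top Px$, so $\mu_l\le\mathcal RW/k^2$ for $l>2dk$. The same argument without deletions gives $\mu_1\le\mathcal RW$. Therefore
\[
\tau\le2d\sqrt{\mathcal RW}\Big(1+\sum_{k=1}^N\frac1k\Big).
\]
The running times follow from Theorem~\ref{thm:main}, since $\mathcal R\le N/\lambda$, $\tr M\le m$ and $\sqrt{Nm}\le n$.
\end{proof}

The remaining proofs transfer a solver from one space to another. We use the following form of the fictitious space lemma~\cite{nep}.

\begin{lemma}\label{lem:transfer}
Let $H,S\succeq0$, and let $\Phi$ be a linear map with $H\succeq\Phi^\top S\Phi$. Suppose that for each $u\in\range S$ there is $\xi$ with $\Phi\xi-u\in\ker S$ and $\xi^\top H\xi\le C\,u^\top Su$. Then $\Phi^\top$ maps $\range S$ into $\range H$. If $B$ is a $\kappa$-inverse of $H$, then $\Phi B\Phi^\top$ is a $C\kappa$-inverse of $S$.
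\end{lemma}

\begin{proof}
The first hypothesis gives $\Phi(\ker H)\subseteq\ker S$, which proves the first claim. For $f\in\range S$,
\[
f^\top\Phi H^+\Phi^\top f=\max_\xi\big(2\langle f,\Phi\xi\rangle-\xi^\top H\xi\big).
\]
The right side is at most $\max_u(2\langle f,u\rangle-u^\top Su)=f^\top S^+f$. Now take the vector $\xi$ associated with $u=S^+f$. Evaluating at $\xi/C$ shows that the maximum is at least $f^\top S^+f/C$. Combining these bounds with~\eqref{eq:quality} for $B$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enm}]
All constants depend only on $b$. The graph $\Gamma$ has bounded degree and can be computed in $O(m)$ operations. Since it is connected, $m\ge N-1$ and $1/b\le D\le bN$.

\emph{Step 1: a spanning tree.} Let $I=\lceil\log_2N\rceil$. Thorup's algorithm~\cite{thorup} approximates the $k$-center problem in a graph within a constant factor in nearly linear time, with high probability. For $0\le i<I$, use it to find a set $N_i$ of at most $2^i$ nodes such that every node is within
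\[
\rho_i=C_0\,\theta\,(N/2^i)^{1/3}
\]
hops of $N_i$ in $\Gamma$, where $C_0\ge1$ is a constant. Put $N_I=V$.

We connect these sets in order, as in the greedy Steiner algorithm~\cite{iw}. Let $T_0$ be the single node of $N_0$, which is the root. To form $T_i$, run a breadth-first search in $\Gamma$ from all of $T_{i-1}$, and add the search paths that lead from the nodes of $N_i$ to $T_{i-1}$. These paths have length at most $\rho_{i-1}$. The result $T=T_I$ is a spanning tree of $\Gamma$. Summing geometric series gives, for $i<I$,
\begin{equation}\label{eq:tree}
|T_i|\le1+\sum_{l=1}^i2^l\rho_{l-1}=O(2^i\rho_i),\qquad
\operatorname{dist}_T(v,T_i)\le\sum_{l=i}^{I-1}\rho_l\le5\rho_i\quad(v\in V).
\end{equation}

\emph{Step 2: a backbone of frames.} Give node $v$ the state $(u_v,\omega_v)\in\R^6$, and regard it as the infinitesimal rigid motion $\xi_v(q)=u_v+\omega_v\times(q-q_v)$. For an infinitesimal rigid motion $\zeta$ with angular part $\omega$, put $\|\zeta\|_q^2=|\zeta(q)|^2+|\omega|^2$. Then
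\begin{equation}\label{eq:lever}
|\zeta(q')|\le(1+|q-q'|)\,\|\zeta\|_q .
\end{equation}
Let $\Phi\xi=(u_v)_{v\in V}$, and define
\[
\xi^\top P\xi=\sum_v\|\xi_v-\xi_{\pi(v)}\|_{q_v}^2,\qquad M=\Phi^\top Q\Phi,\qquad A=P+M,
\]
where $\pi$ is the parent map of $T$ and the anchor has motion $0$. Then $P$ is a backbone of tree type, and $M$ has one contact for each spring.

\emph{Step 3: bounding $\tau$.} Put $\Theta_0=\min\{D,\theta^{3/2}\}$ and fix $i<I$. Cut $T_i$ into components of at most $\rho_i$ nodes, and cut $T$ into components of at most $N/2^i$ nodes. By~\eqref{eq:tree}, this deletes $O(2^i)$ nodes in total. Let $\xi$ vanish on all of them.

Let $v$ lie in a remaining component $K$ of $T$. The path from $v$ to the top node of $K$ has at most $5\rho_i$ nodes outside $T_i$ and at most $\rho_i$ nodes in $T_i$. Its number of nodes $h$ therefore satisfies $h\le\min\{6\rho_i,N/2^i\}$. Every node of the path is within distance $\min\{D,bh\}$ of $q_v$. Write $P_K=\sum_{z\in K}\|\xi_z-\xi_{\pi(z)}\|_{q_z}^2$. Telescoping along the path, and using~\eqref{eq:lever} and Cauchy--Schwarz, we get
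\[
|u_v|^2=|\xi_v(q_v)|^2\le h\big(1+\min\{D,bh\}\big)^2P_K
=O\Big(\min\Big\{\frac N{2^i}D^2,\ \rho_i^3\Big\}\Big)P_K
=O\Big(\frac N{2^i}\Theta_0^2\Big)P_K .
\]
Assumption~\ref{ass:enm}(i) gives $\xi^\top M\xi\le2b\sum_v|u_v|^2$. Since $|K|\le N/2^i$, it follows that
\[
\xi^\top M\xi=O\big((N\Theta_0/2^i)^2\big)\,\xi^\top P\xi .
\]
By clamping, there is a constant $C_1$ such that $\sqrt{\mu_l}=O(N\Theta_0/2^i)$ for all $l>C_12^i$. For $i=0$ no deletions are needed, so $\sqrt{\mu_1}=O(N\Theta_0)$ as well. There are $6N\le12\cdot2^{I-1}$ eigenvalues. Hence $\sqrt{\mu_l}=O(N\Theta_0/l)$ for every $l$, and
\[
\tau=O(N\Theta_0\log N).
\]

\emph{Step 4: removing the frames.} We verify the hypotheses of Lemma~\ref{lem:transfer} with $H=A$ and $S=Q$. Clearly $A\succeq\Phi^\top Q\Phi$. Given a displacement $u$, consider the affine map that interpolates $u$ on $\Delta_v$. Write its linear part as $\Sigma_v+\Omega_v$, with $\Sigma_v$ symmetric and $\Omega_v$ skew. Put $\xi_v(q)=u_v+\Omega_v(q-q_v)$, so that $\Phi\xi=u$.

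Let $vw$ be an edge of $T$, and let $\sigma$ be the largest absolute elongation of a pair in $\Delta_v\cup\Delta_w$. For $z$ in this set, put $r_z=u_z-\xi_v(q_z)$. Rigid motions have zero elongations, so
\begin{equation}\label{eq:strain}
\langle q_z-q_{z'},\,r_z-r_{z'}\rangle=O(\sigma)\qquad(z,z'\in\Delta_v\cup\Delta_w).
\end{equation}
Let $y_1,y_2,y_3$ be the edge vectors of $\Delta_v$ from $q_v$. By Assumption~\ref{ass:enm}(ii), the matrix with these columns and its inverse have norm $O(1)$. On $\Delta_v$ we have $r_z=\Sigma_v(q_z-q_v)$. Thus~\eqref{eq:strain} shows that the form $\Sigma_v$ is $O(\sigma)$ on each $y_k$ and each $y_k-y_l$. By polarization $\|\Sigma_v\|=O(\sigma)$, so $|r_z|=O(\sigma)$ on $\Delta_v$.

For $z\in\Delta_w$, equation~\eqref{eq:strain} now gives $\langle q_z-q_{z'},r_z\rangle=O(\sigma)$ for all four $z'\in\Delta_v$. Subtracting these relations gives $\langle y_k,r_z\rangle=O(\sigma)$ for $k=1,2,3$, so $|r_z|=O(\sigma)$. Hence $\xi_v$ agrees with $u$ up to $O(\sigma)$ on $\Delta_v\cup\Delta_w$, and by symmetry so does $\xi_w$. The affine map $\xi_v-\xi_w$ is therefore $O(\sigma)$ at the vertices of $\Delta_v$, which gives $\|\xi_v-\xi_w\|_{q_v}=O(\sigma)$.

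Since $v,w$ are braced, $\sigma^2$ is at most $b$ times the energy of the springs within $\Delta_v\cup\Delta_w$. By bounded density, each spring is counted for $O(1)$ edges of $T$. So the terms of $\xi^\top P\xi$ other than the anchor term sum to $O(u^\top Qu)$. Subtract the motion of the root from every $\xi_v$. This cancels the anchor term, leaves the other terms unchanged, and changes $\Phi\xi$ by a rigid motion, which lies in $\ker Q$. We obtain $\xi^\top A\xi=O(u^\top Qu)$, as required.

By Theorem~\ref{thm:main}, Step 3 and Lemma~\ref{lem:transfer}, we can build and apply an $O(\log N)$-inverse of $Q$ in $\Ot(m+N\Theta_0)$ operations. The iteration~\eqref{eq:richardson} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Scale the framework so that its joints $p_1,\dots,p_k\in\R^2$ are at least $10$ apart. This does not change $Q_0$. Let $L=\lceil\sqrt k\rceil+8$.

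Above joint $i$, place the column of residues $(p_i+\{0,1\}^2)\times\{1,\dots,2L\}$. Under all the columns, place a base consisting of the integer points of a square of side $O(\sqrt k)$ at heights $-1$ and $0$. Join all pairs at distance at most $4$ by unit springs, and call these springs \emph{short}. No short spring joins two columns. In addition, at each height $t=L+1,\dots,2L$, install a copy of the framework on the points $(p_i,t)$.

Every residue $v$ is a corner of a unit cube of residues. Let $\Delta_v$ consist of $v$ and its three neighbors in that cube. All pairs at distance at most $2$ are then braced, and they form a connected graph. So Assumption~\ref{ass:enm} holds, and $N$, $m$ and $D$ are as stated. Let $Q$ be the stiffness matrix of this network.

Let $(\Phi u)_i\in\R^2$ be the average horizontal displacement of the points $(p_i,t)$ over $L<t\le2L$. By convexity, $Q\succeq L\,\Phi^\top Q_0\Phi$.

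Conversely, let $y\in\range Q_0$. Choose a smooth function $\chi$ with $\chi(t)=0$ for $t\le L/2$, $\chi(t)=1$ for $t\ge L$, and $\chi''=O(L^{-2})$. Set $u=0$ on the base. On the convex hull of column $i$, set
\[
u(p_i+z,t)=\big(\chi(t)\,y_i,\ -\chi'(t)\langle z,y_i\rangle\big),\qquad z\in[0,1]^2 .
\]
Then $\Phi u=y$. The only nonzero entry of the symmetric gradient of this field is $-\chi''(t)\langle z,y_i\rangle$. Hence each of the $O(L)$ short springs in column $i$ has elongation $O(|y_i|/L^2)$. Short springs that touch the base have elongation zero, because $L/2\ge4$. The copies of the framework contribute $L\,y^\top Q_0y$. Since $y^\top Q_0y\ge k^{-2}|y|^2\ge L^{-4}|y|^2$,
\[
u^\top Qu\le L\,y^\top Q_0y+O(L^{-3})|y|^2\le CL\,y^\top Q_0y
\]
for a constant $C\ge1$. By Lemma~\ref{lem:transfer}, with $H=Q$ and $S=LQ_0$, the operator $L\Phi Q^+\Phi^\top$ is a $C$-inverse of $Q_0$.

Use this operator in~\eqref{eq:richardson}. For a residual $r$, replace $u=Q^+\Phi^\top r$ by a solution $\tilde u$ of accuracy $\eps_0=1/(2C)$. Then
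\[
\|L\Phi(\tilde u-u)\|_{Q_0}^2\le L\|\tilde u-u\|_Q^2\le\eps_0^2\,L\,r^\top\Phi Q^+\Phi^\top r\le\eps_0^2\,r^\top Q_0^+r .
\]
The quantity $r^\top Q_0^+r$ is the squared error of the current iterate. Each update therefore multiplies the error by at most $1-1/C+\eps_0=1-1/(2C)$, and $O(\log(1/\eps))$ updates suffice.
\end{proof}

\end{document}
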